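# How Much Auxiliary Information Does a Joint Linkage Attack Save?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a de-identified database $D$ with $n$ distinct records, and an adversary that knows $m$ random non-null values of one of them. Merener [10] analyzed the adversary $\hat A$ that outputs a matching record with minimum support. Often, however, the auxiliary information is itself a database. The adversary may then know $m$ values of *every* individual, and link the individuals jointly, by elimination. We ask how many values per individual this saves. We assume that the values are exact, that they are sampled independently for different individuals, and that every support is large enough for the sampling.

The saving is at most one half, up to a constant factor in the probability of failure. If the best joint adversary fails with probability $\delta$ using $m$ values, then $\hat A$ fails with probability at most $(3+\sqrt5)\delta$ using $2m$ values of the target alone. With $2m-1$ values no constant factor suffices.

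On $(\sigma,\delta)$-sparse databases the saving is additive and does not depend on $n$. For fixed $\sigma$ and $\delta\to0$, an additional $(1+o(1))\log(1/\delta)/\log\frac{1+\sigma}{2\sigma}$ values bring the failure probability of $\hat A$ down to $4\delta$. The leading constant is optimal.

Both results come from inequalities that also hold when the auxiliary information has random errors with a known distribution. In that generality we show that, with no additional values, a line-up of $K$ records misses the target with probability at most $2\delta+50/K$.

**Keywords.** Linkage attack, de-anonymization, minimum support, matching, sparse databases

## 1 Introduction

The theory of de-anonymization started by Narayanan and Shmatikov [12] measures an attack by the number $m$ of attribute values that the adversary must know about its target. Merener [10] corrected and extended this theory. He showed that choosing at random among the matching records is not enough, and introduced the adversary $\hat A$, which chooses one with minimum support. With

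$$m\ \ge\ \frac{\log(n/\delta)}{\log\frac{1+\sigma}{2\sigma}} \tag{1.1}$$

exact values, its output is $\sigma$-similar to the target with probability at least $1-\delta$.

The model in [10] contains an auxiliary database $D'$ with one row for each individual, but the adversary only looks at one of these rows. What if it sees $m$ values of every row? Since each record belongs to one individual, a record that is needed for somebody else can be discarded, and each such elimination may enable others. We call this a *joint* attack. Its probability of failure can be arbitrarily small on databases where that of $\hat A$ is a constant (Case 2 below). Hence a data holder who evaluates only attacks on single targets may misjudge the risk.

We determine by how much, in terms of $m$. Our results hold database by database, with no probabilistic model for $D$. Let $\delta$ be the probability of failure of the best joint adversary with $m$ values per individual. Assume that records are distinct, that values are exact and sampled independently for different individuals, and that supports are large enough. Then:

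- With $2m$ values, $\hat A$ fails with probability at most $(3+\sqrt5)\delta$ (Theorem 4). The number $2m$ cannot be lowered, whatever the constant.
- With $m+j$ values, the output of $\hat A$ is $\sigma$-similar to the target except with probability $2\delta+50\,\theta^j\log(1+\theta^{-j})$, where $\theta=2\sigma/(1+\sigma)$ (Theorem 6). The base $\theta$ cannot be lowered. On sparse databases this gives perfect de-anonymization (Corollary 7).

The second statement says that the term $\log n$ in (1.1), which comes from a union bound, can essentially be replaced by the number of values that the best joint attack needs on the database at hand.

We also allow random errors with a known distribution (Theorems 4(2) and 5), and joint attacks that recover the record only approximately (Theorem 8). We do not treat the worst-case unknown errors that are also considered in [10].

### 1.1 Related Work

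Joint linkage has been studied through perfect matchings [8], and has been proposed as a stronger alternative to nearest-record linkage [7]. The closest work is by Carey et al. [2], who define the *random-user* and *matching* settings for arbitrary distributions. These are our single and joint adversaries. They show that matching is at least as accurate, and give an example with accuracies $3/4$ and $7/8$, which our Case 1 generalizes. Their upper bound on the matching accuracy is the expected number of distinct observations divided by $n$. It says nothing when the individuals disclose different things.

Sharp thresholds for joint attacks are known for random models, such as database alignment with independent, identically distributed entries [4] and planted matchings [5]. Error exponents are known for a fixed set of sources [14].

In compound decision theory, the two adversaries are called the simple and the permutation-invariant oracles. Han and Niles-Weed [6] bound the difference between their risks when the distributions have finite $\chi^2$-diameter. Liang and Han [9] give sharper bounds for Gaussian and Poisson models. For exact values from distinct records the $\chi^2$-diameter is infinite. We know of no earlier result that bounds the failure probability of a single adversary by that of the joint one on every database.

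Some of our tools are borrowed. Exchanging two individuals is the usual source of lower bounds in alignment [4], and we weight the exchanges as in the Metropolis rule [11]. The optimality of minimum support is an instance of the size principle [13]. Line-ups were considered in [12].

### 1.2 Organization of the Paper

Section 2 has the motivation and definitions. Section 3 gives three cases in which the joint attack beats $\hat A$; they show that our results are tight. Sections 4.1 to 4.3 contain the results on doubling, line-ups and sparsity. Section 4.4 deals with approximate joint attacks.

## 2 Preliminaries

### 2.1 Motivation

Suppose that a de-identified database of movie rentals has the following two records.

| Record | Alien | Brazil | Casablanca |
|---|---|---|---|
| 1 | 4 | 5 | $\perp$ |
| 2 | 4 | $\perp$ | 3 |

A public review by Alice gives *Alien* a 4. This does not tell which record is hers. If a review by Bob gives *Brazil* a 5, then Alice's record is the second one, and we have learned that she rented *Casablanca*.

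Here the adversary is confused only if two disclosures are ambiguous at once. The same would happen if it had two disclosures by Alice. In a large database, eliminations may run along long chains and involve everybody. We will show that all of them together are still worth, up to a constant factor, no more than one further disclosure by the target.

### 2.2 Definitions

We follow the notation of [10]. A database $D$ has $n$ records, which we assume to be pairwise distinct and identify with their row numbers in $[n]$. The support $supp(r)$ is the set of attributes in which $r$ is not null ($\perp$). The database is *$m$-supported* if every support has at least $m$ elements.

We write $x\subseteq r$ if $r$ agrees with $x$ on $supp(x)$, and then call $r$ a *candidate* for $x$. We use

$$Sim(r,y)=\frac{|\{i: r_i=y_i\ne\perp\}|}{|supp(r)\cup supp(y)|}.$$

The database is *$(\sigma,q)$-sparse* if at most $qn$ records $r$ have $Sim(r,y)\ge\sigma$ for some other record $y$. Logarithms are natural.

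**Definition 1.** A *disclosure model* is a family $(P_r)_{r\in[n]}$ of probability distributions on a finite set, known to the adversary. The auxiliary information consists of independent random variables $X_1,\dots,X_n$, with $X_r$ distributed as $P_r$.

In the *exact model with $m$ values*, $D$ is $m$-supported and $P_r$ is uniform on the $Z_r=\binom{|supp(r)|}{m}$ vectors $x\subseteq r$ with $m$ non-null entries.

The exact model is that of [10] with $D'=D$. General disclosure models allow random errors, a preference for rare attributes, or a restriction to non-sensitive ones.

**Notation.** The target $R$ is uniform on $[n]$ and independent of $X_1,\dots,X_n$. The multiset $\{X_y:y\ne r\}$ is denoted by $\xi_r$, and $\{X_z:z\ne r,y\}$ by $\xi_{ry}$. Adding an element $x$ to a multiset $\xi$ gives $\xi+x$.

**Definition 2.** A *joint adversary* is a function $g(x,\xi)$ with values in $[n]$. We put

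$$p^*=\max_g P[g(X_R,\xi_R)=R].$$

Thus $p^*$ is the largest expected fraction of individuals that can be linked to their records. The adversary gets a multiset because the names in the auxiliary database say nothing about the order of the rows of $D$. Random choices do not increase $p^*$.

**Definition 3.** The best probabilities of success of an adversary that sees only one, or two independent, disclosures of the target are

$$p=\frac1n\sum_x\max_rP_r(x),\qquad p_2=\frac1n\sum_{x,x'}\max_rP_r(x)P_r(x').$$

In the exact model we write $p^*(m)$, $p(m)$ and $p_2(m)$.

**Algorithm $\hat A$** [10]. On input $(x,D)$, output any candidate for $x$ with minimum support.

**Remark 1.** In the exact model, $P_r(x)=1/Z_r$ for each candidate $r$. So $\hat A$ maximizes $P_r(x)$, and it succeeds with probability exactly $p(m)$, however it breaks ties.

## 3 Cases Where the Joint Attack Beats $\hat A$

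Two of the cases use the following bound.

**Lemma 1.** *In the exact model, suppose that $P[X_r\subseteq y]\le\eta$ for all $r\ne y$, and that $(n-1)\eta\le1/2$. Then $1-p^*\le\eta$.*

*Proof.* The adversary assigns the $n$ disclosures to $n$ different records, each one to a candidate. This is possible because the true assignment does so. If $X_r$ is assigned wrongly, there are distinct records $r=y_1,\dots,y_\ell$, with $\ell\ge2$, such that $X_{y_i}\subseteq y_{i+1}$ for all $i$, where $y_{\ell+1}=y_1$. These $\ell$ events are independent. Hence the probability of failure is at most $\sum_{\ell\ge2}(n-1)^{\ell-1}\eta^\ell\le\eta$. □

In the three cases all non-null entries equal 1, and all supports have the same size. So, given its disclosure, the target is uniformly distributed among the candidates.

**Case 1: the factor 2.** Fix a rational $\lambda\in(0,1)$. Group the records in pairs, with different pairs using disjoint sets of attributes. Each support has size $k$, and the two records of a pair share $\lambda k$ attributes. The probability that $m$ values all fall in the shared part is $h(m)=\binom{\lambda k}{m}/\binom km$. It satisfies $h(m)\le\lambda^m$, and $h(m)\to\lambda^m$ as $k\to\infty$.

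We have $1-p(m)=h(m)/2$. A joint adversary has to guess only if both disclosures of the pair fall in the shared part, so $1-p^*(m)\le\lambda^{2m}/2$. Therefore

$$\liminf_{k\to\infty}\ \frac{1-p(2m-1)}{1-p^*(m)}\ \ge\ \frac1\lambda .$$

Since $\lambda$ is arbitrary, no constant $C$ satisfies $1-p(2m-1)\le C(1-p^*(m))$ on all databases, for any value of $m$.

**Case 2: a sparse database.** Fix $\sigma\in(0,1)$ and a rational $\lambda=a/b$ with $0<\lambda<2\sigma/(1+\sigma)$. Given $m$ with $\lambda^m\le1/2$, let $n=1+\lfloor\lambda^{-m}/2\rfloor$, so that $1/4\le(n-1)\lambda^m\le1/2$.

Take $t$ attributes for each vector $v\in[b]^n$, and let record $r$ be non-null in them when $v_r\le a$. Any two records have similarity $\lambda/(2-\lambda)<\sigma$, so $D$ is $(\sigma,0)$-sparse. Lemma 1 applies with $\eta=\lambda^m$.

Now give $\hat A$ a total of $m+j$ values, where $j\ge0$. As $t\to\infty$, the number $N$ of wrong candidates converges in distribution to a binomial with parameters $n-1$ and $\lambda^{m+j}$. Its mean $\mu$ lies in $[\lambda^j/4,1/2]$. In the limit, $\hat A$ fails with probability

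$$E\Big[\frac N{N+1}\Big]\ge\frac12P[N\ge1]\ge\frac12\Big(\mu-\frac{\mu^2}2\Big)\ge\frac3{32}\lambda^j.$$

So, for $t$ large enough,

$$1-p^*(m)\le\lambda^m,\qquad 1-p(m+j)\ge\lambda^j/11. \tag{3.1}$$

Here $m$ can be arbitrarily large compared with $j$. With $j=0$, the joint adversary almost never fails, while $\hat A$ fails with probability at least $1/11$.

**Case 3: line-ups.** Let $m=1$ and $n\ge2K$. For each set of $2K$ records, take one attribute supported on that set. Each record then has $N=\binom{n-1}{2K-1}$ shared attributes. Give it also $(4K-3)N$ attributes of its own.

A shared attribute is disclosed with probability $1/(4K-2)$, and $P[X_r\subseteq y]=1/(2(n-1))$ for $r\ne y$. By Lemma 1, $1-p^*\le1/(2(n-1))$. On the other hand, when $X_R$ is a shared attribute, any list of $K$ records computed from $X_R$ misses the target with probability at least $1/2$. So such a list fails with probability greater than $1/(8K)$, however large $n$ is.

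## 4 Results

We begin with two lemmas. Put $\Lambda=3+\sqrt5$, fix a joint adversary $g$ attaining $p^*$, and define

$$\psi_r(x)=P[g(x,\xi_r)=r],\qquad V=\sum_{x,r}P_r(x)\psi_r(x)(1-\psi_r(x)).$$

Since $\sum_{x,r}P_r(x)\psi_r(x)=np^*$, concavity gives $V\le np^*(1-p^*)$. The weight with which two records can exchange their disclosures is

$$M_{ry}(x,x')=\min\{P_r(x)P_y(x'),\,P_y(x)P_r(x')\}.$$

The first lemma says that an adversary that rarely fails leaves little room for exchanges.

**Lemma 2.** *In every disclosure model,*

$$\sum_{x,x'}\sum_{r\ne y}\psi_r(x)\psi_y(x)M_{ry}(x,x')\le\Lambda V .$$

*Proof.* We prove the inequality for each $x$ separately. Write $\psi_r=\psi_r(x)$ and $V_x=\sum_rP_r(x)\psi_r(1-\psi_r)$. Renumber the records so that $\psi_1\le\dots\le\psi_n$. Since $M_{ry}=M_{yr}$, it suffices to show that

$$T:=\sum_{y<r}\psi_r\psi_y\sum_{x'}M_{ry}(x,x')\le\frac\Lambda2V_x .$$

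Let $I_r$ be the indicator of the event $g(x,\xi_r)=r$. Define

$$a_{ry}(x')=\frac{M_{ry}(x,x')}{P_r(x)P_y(x')}\in[0,1],\qquad Y_r=\sum_{y<r}\psi_y\,a_{ry}(X_y),$$

with $0/0=0$. Then $T=\sum_rP_r(x)\psi_rE[Y_r]$.

For $y\ne r$ we have $\xi_r=\xi_{ry}+X_y$ and $\xi_y=\xi_{ry}+X_r$. Hence

$$\begin{aligned}
P_r(x)E[I_r\,a_{ry}(X_y)]&=\sum_{x'}M_{ry}(x,x')\,P[g(x,\xi_{ry}+x')=r]\\
&\le P_y(x)\sum_{x'}P_r(x')\,P[g(x,\xi_{ry}+x')=r]\\
&=P_y(x)\,P[g(x,\xi_y)=r].
\end{aligned}$$

For fixed $y$, the last probabilities add up over $r\ne y$ to $1-\psi_y$. Multiplying by $\psi_y$ and adding over $y<r$, we get

$$\sum_rP_r(x)E[I_rY_r]\le V_x. \tag{4.1}$$

The terms of $Y_r$ are independent and lie in $[0,\psi_r]$, so $\mathrm{Var}(Y_r)\le\psi_rE[Y_r]$. Also $\mathrm{Var}(I_r)=\psi_r(1-\psi_r)$. Bounding the covariance of $I_r$ and $Y_r$ by Cauchy–Schwarz gives

$$\psi_rE[Y_r]\le E[I_rY_r]+\sqrt{\psi_r(1-\psi_r)}\,\sqrt{\psi_rE[Y_r]} .$$

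Multiply by $P_r(x)$ and add over $r$. By (4.1) and Cauchy–Schwarz again, $T\le V_x+\sqrt{V_xT}$. Thus $\sqrt T\le\frac{1+\sqrt5}2\sqrt{V_x}$, which is $T\le\Lambda V_x/2$. □

**Lemma 3.** *If $D$ is $2m$-supported, then $p_2(m)\le p(2m)$.*

*Proof.* Order the records by increasing support size, with ties broken by row number. Given two disclosures, an optimal rule outputs the first record that is a candidate for both, because each such record $r$ has likelihood $Z_r^{-2}$.

Conditionally on the target $r$ and on its own size, the union of the two disclosed sets of attributes is a uniform subset of $supp(r)$. Add uniformly chosen attributes of $r$ until it has $2m$ elements. The result is a uniform subset of size $2m$. If $r$ was the first candidate before these additions, it is still the first after them. □

### 4.1 Twice as Many Values Replace the Rest of the Population

**Theorem 4.**

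*(1) In the exact model, if $D$ is $2m$-supported, then*

$$\frac{1-p(2m)}{p(2m)}\ \le\ \Lambda\,\frac{1-p^*(m)}{p^*(m)} .$$

*In particular, $1-p(2m)\le\Lambda(1-p^*(m))$.*

*(2) In every disclosure model,*

$$p_2\ \ge\ \frac{(p^*)^3}{p^*+\Lambda(1-p^*)} .$$

*In particular, $1-p_2\le(\Lambda+2)(1-p^*)$.*

*Proof.* Write $F_r=P_r(x)P_r(x')$, and let $h_r=h_r(x,x')\in[0,1]$ be weights to be chosen. Define

$$A=\sum_{x,x',r}h_rF_r,\qquad B=\sum_{x,x',r}h_r^2F_r,\qquad C=\sum_{x,x'}\sum_{r\ne y}h_rh_y\min\{F_r,F_y\}.$$

Since $F_rF_y\le(\max_zF_z)\min\{F_r,F_y\}$, for each pair $x,x'$ we have

$$\Big(\sum_rh_rF_r\Big)^2\le\max_zF_z\cdot\Big(\sum_rh_r^2F_r+\sum_{r\ne y}h_rh_y\min\{F_r,F_y\}\Big).$$

Take square roots, add over $x,x'$, and apply Cauchy–Schwarz. This gives

$$A^2\le np_2\,(B+C). \tag{4.2}$$

(1) Take $h_r=\psi_r(x)$. Then $A=np^*$ and $B=np^*-V$. If $\min\{F_r,F_y\}>0$, both records are candidates for both disclosures, and so

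$$\min\{F_r,F_y\}=\min\{Z_r^{-2},Z_y^{-2}\}\le(Z_rZ_y)^{-1}=M_{ry}(x,x'). \tag{4.3}$$

By Lemma 2, $C\le\Lambda V$. Using $V\le np^*(1-p^*)$ in (4.2), we obtain

$$p_2\ge\frac{p^*}{1+(\Lambda-1)(1-p^*)}=\frac{p^*}{p^*+\Lambda(1-p^*)}.$$

Both claims follow from Lemma 3, the second one because the denominator is at least 1.

(2) Now (4.3) may fail for particular $x,x'$, but it holds after summation if the weights are symmetric. Take $h_r=\psi_r(x)\psi_r(x')$. Then $B\le A$, and

$$A=\sum_r\Big(\sum_xP_r(x)\psi_r(x)\Big)^2\ge n(p^*)^2.$$

Fix $r\ne y$. Only points $x,x'$ at which both $P_r$ and $P_y$ are positive contribute to $C$. On these points define

$$\omega=\sqrt{P_rP_y},\qquad t=\tfrac12\log(P_r/P_y),\qquad f=\psi_r\psi_y\omega.$$

Then

$$\min\{F_r,F_y\}=\omega(x)\omega(x')e^{-|t(x)+t(x')|},\qquad M_{ry}(x,x')=\omega(x)\omega(x')e^{-|t(x)-t(x')|}.$$

Let $U$ be a standard Cauchy random variable, so that $e^{-|s|}=E[e^{isU}]$ for real $s$. Put $\Phi=\sum_xf(x)e^{it(x)U}$. Then

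$$\sum_{x,x'}f(x)f(x')e^{-|t(x)+t(x')|}=E[\Phi^2]\le E[|\Phi|^2]=\sum_{x,x'}f(x)f(x')e^{-|t(x)-t(x')|}.$$

The left-hand side is the contribution of $(r,y)$ to $C$. Since $\psi_r(x')\psi_y(x')\le1$, the right-hand side is at most $\sum_{x,x'}\psi_r(x)\psi_y(x)M_{ry}(x,x')$. So Lemma 2 gives $C\le\Lambda np^*(1-p^*)$.

By (4.2), $np_2\ge A^2/(A+\Lambda np^*(1-p^*))$. This expression increases with $A$, and substituting $A\ge n(p^*)^2$ proves the first claim. For the second one, use that

$$p^*-(p^*)^3\le2(1-p^*)\qquad\text{and}\qquad p^*+\Lambda(1-p^*)\ge1.\qquad□$$

**Remark 2.** By Case 1, the number $2m$ in (1) cannot be replaced by $2m-1$, even with a larger constant.

### 4.2 Line-Ups Without Additional Values

With the same auxiliary information, a single adversary may be unable to find the record (Case 2). We show that it can still place the record in a short list. Define the *rank* of the target by

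$$\rho=|\{y:P_y(X_R)\ge P_R(X_R)\}|.$$

The $K$ most likely records include the target whenever $\rho\le K$, however ties are broken. In the exact model, $\rho$ counts the candidates whose support is not larger than that of the target.

For $L>25/4$, put $C_L=\big(1-\frac5{2\sqrt L}\big)^{-1}$. Note that $C_{25}=2$, and that $C_L\to1$ as $L\to\infty$.

**Theorem 5.** *In every disclosure model, for all $K\ge1$ and $L>25/4$,*

$$P[\rho\ge K]\le C_L\Big(1-p^*+\frac LK\Big).$$

*In particular, $P[\rho\ge K]\le2(1-p^*)+50/K$.*

*Proof.* We may assume that $K$ is an integer and that $K\le n$. Let $\tau(x)$ be the $K$-th largest of the numbers $P_1(x),\dots,P_n(x)$, and define

$$P'_y(x)=\min\{P_y(x),\tau(x)\},\qquad d_y=\sum_xP'_y(x),\qquad\nu(x)=\sum_yP'_y(x).$$

Let $\Delta=\sum_yd_y=\sum_x\nu(x)$. If $\rho\ge K$, then $P'_R(X_R)=P_R(X_R)$. Therefore

$$P[\rho\ge K]\le\Delta/n. \tag{4.4}$$

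Let $H=\{y:d_y\ge L/K\}$. Since $\nu(x)\ge K\tau(x)$, we have

$$P'_y(x)\le\frac{\nu(x)}K\le\frac{d_y\,\nu(x)}L\qquad\text{for all }y\in H. \tag{4.5}$$

Given the disclosures, *mark* each record $y$ independently with probability $P'_y(X_y)/P_y(X_y)$. Overall, $y$ is marked with probability $d_y$. So the expected number of marked records in $H$ is at least $\Delta-nL/K$. Let $G$ be the set of marked records $y\in H$ for which $g(X_y,\xi_y)=y$. We show that $G$ is small by bounding its factorial moments.

For $J\subseteq[n]$, let $Q_J$ be the distribution of the multiset $\{X_y:y\notin J\}$. For $1\le k\le n$,

$$k!\,E\binom{|G|}k=\sum_{x_1,\dots,x_k}\ \sum_\xi\ \sum_{(y_1,\dots,y_k)}Q_{\{y_1,\dots,y_k\}}(\xi)\prod_{i=1}^kP'_{y_i}(x_i).$$

Here $\xi$ runs over the multisets of size $n-k$. The innermost sum runs over the tuples of distinct elements of $H$ such that

$$y_i=g\Big(x_i,\ \xi+\sum_{l\ne i}x_l\Big)\quad\text{for all }i.$$

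This condition determines the tuple, so the innermost sum has at most one term. By (4.5), that term is at most

$$L^{-k}\prod_{i=1}^k\nu(x_i)\cdot\sum_{|J|=k}Q_J(\xi)\prod_{y\in J}d_y .$$

Add over $x_1,\dots,x_k$ and $\xi$, and use $\sum_{|J|=k}\prod_{y\in J}d_y\le\Delta^k/k!$. We get

$$E\binom{|G|}k\le\frac{(\Delta^2/L)^k}{(k!)^2}.$$

Consequently,

$$E[5^{|G|}]=\sum_{k\ge0}4^kE\binom{|G|}k\le\sum_{k\ge0}\bigg(\frac{(2\Delta/\sqrt L)^k}{k!}\bigg)^2\le e^{4\Delta/\sqrt L}.$$

By Jensen's inequality, $E|G|\le4\Delta/(\sqrt L\log5)\le5\Delta/(2\sqrt L)$.

The adversary fails on every marked record of $H$ that is not in $G$. Hence

$$n(1-p^*)\ge\Delta-\frac{nL}K-\frac{5\Delta}{2\sqrt L}.$$

Solving for $\Delta$ and using (4.4) concludes the proof. □

**Remark 3.** By Case 3, the order $1/K$ cannot be improved, even when $1-p^*$ is arbitrarily small.

### 4.3 An Additive Saving for Sparse Databases

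Additional values shorten the line-up. Put $\theta=2\sigma/(1+\sigma)$, the ratio that appears in (1.1).

**Theorem 6.** *Let $\sigma\in(0,1)$, $j\ge0$ and $L>25/4$, and let $D$ be $(m+j)$-supported. Let $Y$ be the output of $\hat A$ in the exact model with $m+j$ values. Then*

$$P[Sim(R,Y)<\sigma]\le C_L\Big(1-p^*(m)+L\,\theta^j\log(1+\theta^{-j})\Big).$$

*Proof.* Draw the $m+j$ values in random order. Condition on the target $r$ and on its first $m$ values, and let $\rho$ be the rank with respect to these values.

The output $Y$ is a candidate for the first $m$ values, and its support is not larger than that of $r$. So $Y$ is either $r$ or one of the other $\rho-1$ records counted by $\rho$.

Let $y$ be one of these records, with $Sim(r,y)<\sigma$. Let $k=|supp(r)|$, and let $a$ be the number of attributes of $supp(r)$ in which $y$ agrees with $r$. As in Lemma 2 of [10],

$$a<\sigma\,|supp(r)\cup supp(y)|\le\sigma(2k-a),$$

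so $a<\theta k$. The probability that $y$ also agrees with the next $j$ values is $\binom{a-m}j/\binom{k-m}j\le(a/k)^j\le\theta^j$.

Put $T=\theta^{-j}$. By the union bound and Theorem 5,

$$\begin{aligned}
P[Sim(R,Y)<\sigma]&\le E\Big[\min\Big\{1,\frac{\rho-1}T\Big\}\Big]=\frac1T\int_0^TP[\rho\ge t+1]\,dt\\
&\le C_L\Big(1-p^*(m)+\frac LT\log(1+T)\Big).\qquad□
\end{aligned}$$

**Corollary 7.** *Let $\sigma\in(0,1)$, and let $D$ be $(\sigma,q)$-sparse and $(m+j)$-supported. In the exact model:*

*(a) $1-p(m+j)\le q+2(1-p^*(m))+50\,\theta^j\log(1+\theta^{-j})$.*

*(b) For each $\varepsilon>0$ there is $j_0$, depending only on $\sigma$ and $\varepsilon$, such that $j\ge j_0$ implies $p(m+j)\ge p^*(m)-q-\varepsilon$.*

*Proof.* As in Theorem 7 of [10], sparsity gives $P[Y\ne R\text{ and }Sim(R,Y)\ge\sigma]\le q$. Add this to the bound of Theorem 6. For (a), take $L=25$. For (b), first choose $L$ with $C_L\le1+\varepsilon/2$. Then choose $j_0$ such that $C_LL\theta^j\log(1+\theta^{-j})\le\varepsilon/2$ for all $j\ge j_0$. □

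**Remark 4.** Suppose that $q\le\delta$ and $1-p^*(m)\le\delta$. By (a), $\hat A$ fails with probability at most $4\delta$ for some

$$j=(1+o(1))\frac{\log(1/\delta)}{\log\frac{1+\sigma}{2\sigma}},$$

where $\sigma$ is fixed, $\delta\to0$, and $j$ does not depend on $n$, $m$ or $D$.

The leading constant is optimal. In Case 2, take $m$ with $\lambda^m\le\delta$. By (3.1), to guarantee a failure probability of at most $C\delta$ on these databases we need $\lambda^j\le11C\delta$. Finally, $\lambda$ can be arbitrarily close to $\theta$.

**Example 1.** For $\sigma=1/4$, the value used in [10] for the Netflix database, we have $\theta=0.4$. With $j=12$, the last term in (a) is below $0.01$ for any number of records.

### 4.4 Approximate Joint Attacks

So far the joint adversary had to find the exact record. De-anonymization in [10, 12] only asks for a vector similar to the target, so we now let $g$ output arbitrary vectors. We compare it with the following adversary, which uses at most $2m$ values of the target.

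**Algorithm $\tilde A$.** On input two independent disclosures $x,x'$ of the target, output a record that is a candidate for both. Choose $y$ with probability proportional to $Z_y^{-2}$.

**Theorem 8.** *In the exact model with $m$ values, let $\sigma\in(1/2,1]$. Suppose that some joint adversary $g$ satisfies $P[Sim(R,g(X_R,\xi_R))<\sigma]\le\delta$. Then the output $Y$ of $\tilde A$ satisfies*

$$P[Sim(R,Y)<2\sigma-1]\le6\delta .$$

*Proof.* First, $1-Sim$ satisfies the triangle inequality, by the hashing argument of [3]. Order the attributes at random, and map each vector to its first non-null attribute together with its value (the null vector goes to a special symbol). Two vectors, not both null, have different images with probability $1-Sim$.

Call the records $r,y$ *far* if $Sim(r,y)<2\sigma-1$. No vector is $\sigma$-similar to two far records.

Fix $x$. With $F_r=P_r(x)P_r(x')$ and $0/0=0$, define

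$$w_{ry}(x')=\frac{F_rF_y}{\sum_zF_z},\qquad b_{ry}(x')=\frac{w_{ry}(x')}{P_r(x)P_y(x')},\qquad S_x=\sum_{r,y\text{ far}}\ \sum_{x'}w_{ry}(x'),$$

where $S_x$ is a sum over ordered pairs. The probability to be bounded is $\frac1n\sum_xS_x$.

Since $w_{ry}\le\min\{F_r,F_y\}$, (4.3) gives $0\le b_{ry}\le1$. Since $\sum_zw_{rz}=F_r$, we have $\sum_{z\ne r}E[b_{rz}(X_z)]\le1$. For $r\ne y$, let

$$W_{ry}=1+\sum_{z\ne r,y}\big(b_{rz}(X_z)+b_{yz}(X_z)\big).$$

This variable is symmetric in $r,y$, and does not depend on $X_r$ or $X_y$. Its mean is at most 3, so $E[1/W_{ry}]\ge1/3$. Moreover $W_{ry}\ge\sum_{z\ne r}b_{rz}(X_z)$, and hence

$$\sum_{y\ne r}\frac{b_{ry}(X_y)}{W_{ry}}\le1. \tag{4.6}$$

Let $f_r(\xi)$ be the indicator of $Sim(r,g(x,\xi))<\sigma$. For far records, $f_r+f_y\ge1$. Using this, then the symmetry of $w_{ry}$ and $W_{ry}$, and finally (4.6), we get

$$\begin{aligned}
\frac{S_x}3&\le\sum_{r\ne y}\sum_{x'}w_{ry}(x')\,E\Big[\frac{(f_r+f_y)(\xi_{ry}+x')}{W_{ry}}\Big]\\
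&=2\sum_rP_r(x)\,E\Big[f_r(\xi_r)\sum_{y\ne r}\frac{b_{ry}(X_y)}{W_{ry}}\Big]\\
&\le2\sum_rP_r(x)\,E[f_r(\xi_r)].
\end{aligned}$$

Adding over $x$ gives $\sum_xS_x\le6n\delta$. □

## 5 Conclusions

We compared the minimum-support adversary with the best adversary that links all the individuals at once. With exact, independently sampled values and large enough supports, the joint attack saves at most half of the values, up to a constant factor in the probability of failure. On sparse databases it saves at most an additive amount that does not depend on the number of records. Both the factor 2 and the leading term of the additive saving are optimal.

These results can be read as a test for data holders. If $\hat A$ fails with probability $\varepsilon$ when given $2m$ values, then every joint attack with $m$ values per individual fails with probability at least $\varepsilon/(3+\sqrt5)$. The first quantity can be estimated by sampling, with no need to simulate a joint attack.

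We have not determined the best constants in Theorems 4 and 8, nor whether the logarithmic factor in Theorem 6 is needed. Our proofs also use that the disclosures are independent and have known distributions. It remains open what a joint attack saves when the errors are fixed but unknown, or when an adversary can learn their distribution from the other individuals.

## References

[1] Broder, A. Z. (1997) On the Resemblance and Containment of Documents, Proc. of Compression and Complexity of Sequences, 21-29

[2] Carey, CJ, Dick, T., Epasto, A., Javanmard, A., et al. (2023) Measuring Re-identification Risk, arXiv:2304.07210

[3] Charikar, M. (2002) Similarity Estimation Techniques from Rounding Algorithms, Proc. of the 34th STOC, 380-388; the hash function used above is a variant of the one in [1]

[4] Cullina, D., Mittal, P., Kiyavash, N. (2018) Fundamental Limits of Database Alignment, Proc. of IEEE ISIT, arXiv:1805.03829

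[5] Ding, J., Wu, Y., Xu, J., Yang, D. (2023) The Planted Matching Problem: Sharp Threshold and Infinite-Order Phase Transition, Probability Theory and Related Fields, Vol. 187

[6] Han, Y., Niles-Weed, J. (2024) Approximate Independence of Permutation Mixtures, arXiv:2408.09341

[7] Herranz, J., Nin, J., Rodríguez, P., Tassa, T. (2015) Revisiting Distance-Based Record Linkage for Privacy-Preserving Release of Statistical Datasets, Data & Knowledge Engineering, Vol. 100

[8] Lakshmanan, L. V. S., Ng, R. T., Ramesh, G. (2005) To Do or Not To Do: The Dilemma of Disclosing Anonymized Data, Proc. of ACM SIGMOD, 61-72

[9] Liang, Y., Han, Y. (2025, revised 2026) Sharp Mean-Field Analysis of Permutation Mixtures and Permutation-Invariant Decisions, arXiv:2509.12584

[10] Merener, M. M. (2012) Theoretical Results on De-Anonymization via Linkage Attacks, Transactions on Data Privacy, Vol. 5, 377-402

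[11] Metropolis, N., Rosenbluth, A. W., Rosenbluth, M. N., Teller, A. H., Teller, E. (1953) Equation of State Calculations by Fast Computing Machines, Journal of Chemical Physics, Vol. 21, 1087-1092

[12] Narayanan, A., Shmatikov, V. (2008) Robust De-anonymization of Large Sparse Datasets, Proc. of the IEEE Symposium on Security and Privacy, 111-125; extended version arXiv:cs/0610105

[13] Tenenbaum, J. B. (1999) Bayesian Modeling of Human Concept Learning, Advances in Neural Information Processing Systems 11

[14] Unnikrishnan, J. (2015) Asymptotically Optimal Matching of Multiple Sequences to Source Distributions and Training Sequences, IEEE Transactions on Information Theory, Vol. 61, arXiv:1412.2543
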